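\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage{cite}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\h}{\boldsymbol{h}}
\newcommand{\eps}{\boldsymbol{\varepsilon}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\DeclareMathOperator{\wt}{wt}
\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Lower Bound on the Rate of Multimedia Fingerprinting Codes Resistant to Averaging Attack and Adversarial Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

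\begin{document}

\maketitle

\begin{abstract}
We study binary codes of length $n$ that identify every coalition of at most $t$ users from the average of its codewords, even if $\lfloor\tau n\rfloor$ coordinates of the average are corrupted. Vorobyev proved that for fixed $\tau<1/4$ such codes achieve the rate $\frac{(1-2\tau)\log_2t}{6t}(1+o(1))$, where first $n\to\infty$ and then $t\to\infty$. We give a short, self-contained proof of this theorem, which also replaces the constant $6$ by $4$. Like the original proof, it is probabilistic.
\end{abstract}

\section{Introduction}\label{sec::intro}

A dealer of digital content can discourage piracy by hiding a different watermark in each copy he sells. Dishonest buyers may respond by mixing their copies, most commonly by taking the average~\cite{trappe2003,cheng2011}. A fingerprinting code has complete traceability if the mixture still reveals every member of the coalition.

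The pirates may also add noise to the mixture~\cite{egorova2019}. Complete traceability is then impossible if they are free to choose the mixing coefficients~\cite{fan2021}. Against the averaging attack, codes of rate $\Omega(1/t)$ for coalitions of size at most $t$ and noise of constant norm were found in~\cite{egorova2020}. Vorobyev~\cite{vorobyev2023} reached the optimal order $\log_2t/t$ by random coding, and we know of no other proof of his theorem. Its main step bounds the probability that two coalitions have equal averages in a random row, and the difficult case is that of two nearly coinciding coalitions of different sizes. We show that this case needs no special treatment: when the sizes differ, the common members do not cancel, so their bits can be used in the same way as the bits of the other members. This gives a shorter proof and a bound that is larger by a factor of $3/2$.

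The random ensemble, the notion of a bad row and the removal of common members from coalitions of equal size are taken from~\cite{vorobyev2023}. Our estimate for one row is an easy special case of the Littlewood--Offord inequality of Erd\H{o}s~\cite{erdos1945}, and we prove it directly. Splitting the union bound into small and large sets is a known device from coin weighing. For the noisy adder channel it is used by Erdo\u{g}an, Maringer and Polyanskii~\cite[Theorem~4]{erdogan2022}, who build on work of Bshouty~\cite{bshouty2012}.

Section~\ref{sec::problem} contains the definitions and the known bounds. The theorem is stated and proved in Section~\ref{sec::main}, and Section~\ref{sec::conclusion} lists the questions that our argument leaves open.

\section{Problem statement}\label{sec::problem}

We write $[M]=\{1,\ldots,M\}$. For a real vector $\x$, let $\norm{\x}$ be its Euclidean norm and $\wt(\x)$ the number of its nonzero coordinates. A coalition is a nonempty subset of $[M]$. If $H=(h_{ki})$ is a binary $n\times M$ matrix with columns $\h_1,\ldots,\h_M$, and $I$, $I_1$, $I_2$ are coalitions, we put
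$$
\sigma(H\mid I)=\frac1{\abs{I}}\sum_{i\in I}\h_i,\qquad
\bDelta(I_1,I_2)=\sigma(H\mid I_1)-\sigma(H\mid I_2).
$$

The matrix $H$ is used in the following way. Given the content $\x\in\mathbb{R}^N$ and orthonormal vectors $\f_1,\ldots,\f_n\in\mathbb{R}^N$, user $i$ receives the copy $\y_i=\x+\sum_{k}h_{ki}\f_k$. A coalition $I$ releases $\y=\abs{I}^{-1}\sum_{i\in I}\y_i+\eps$, where $\eps$ is a noise vector of its choice. The scalar products of $\y-\x$ with $\f_1,\ldots,\f_n$ form a vector $\sigma(H\mid I)+\e$ with $\norm{\e}\le\norm{\eps}$, from which the dealer has to recover $I$. The next two definitions, from~\cite{egorova2020} and~\cite{vorobyev2023}, say that he can do so whenever $\norm{\e}\le\delta$ or $\wt(\e)\le T$, respectively.

\begin{definition}
We call $H$ a Euclidean $(t,\delta)$-light complete traceability code if $\norm{\bDelta(I_1,I_2)}>2\delta$ for all distinct coalitions $I_1$, $I_2$ of size at most $t$.
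\end{definition}

\begin{definition}
We call $H$ a Hamming $(t,T)$-light complete traceability code if $\wt(\bDelta(I_1,I_2))>2T$ for all distinct coalitions $I_1$, $I_2$ of size at most $t$.
\end{definition}

The rate of $H$ is $n^{-1}\log_2M$. Let $R_E(n,t,\delta)$ and $R_H(n,t,T)$ be the largest rates of codes of length $n$ of these two kinds. Bounds pass from the Hamming case to the Euclidean one by the following observation from the proof of~\cite[Proposition~1]{vorobyev2023}. We need it only for Corollary~\ref{cor::euclid}.

\begin{proposition}\label{pr::connection}
If $t\ge2$ and $I_1$, $I_2$ are coalitions of size at most $t$, then
$$
\norm{\bDelta(I_1,I_2)}^2\ge\frac{\wt(\bDelta(I_1,I_2))}{t^2(t-1)^2}.
$$
\end{proposition}
\begin{proof}
Every coordinate of $\bDelta(I_1,I_2)$ is an integer divided by the least common multiple of $\abs{I_1}$ and $\abs{I_2}$, which is at most $t(t-1)$.
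\end{proof}

For fixed $0\le\tau<1/4$ and $t\to\infty$ the known bounds are
\begin{align}
\liminf_{n\to\infty}R_H(n,t,\lfloor\tau n\rfloor)&\ge\frac{(1-2\tau)\log_2t}{6t}(1+o(1)),\label{eq::old}\\
\limsup_{n\to\infty}R_H(n,t,\lfloor\tau n\rfloor)&\le\frac{(1-2\tau)\log_2t}{2t}(1+o(1)).\label{eq::upper}
\end{align}
Inequality~\eqref{eq::old} is the main theorem of~\cite{vorobyev2023}. For $\tau=0$, inequality~\eqref{eq::upper} comes from the bound for the adder channel in~\cite{dyachkov1981}. It extends to $\tau>0$ by the usual deletion argument (see, e.g.,~\cite{erdogan2022}): a Hamming $(t,T)$-code with $2T$ rows removed is a Hamming $(t,0)$-code. Neither bound is used in our proofs.

\section{Short proof of the lower bound on the rate}\label{sec::main}

The following statement contains~\eqref{eq::old}.

\begin{theorem}\label{th::main}
For every fixed $\tau$ with $0\le\tau<1/4$,
\begin{equation}\label{eq::main}
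\liminf_{n\to\infty}R_H(n,t,\lfloor\tau n\rfloor)\ge\frac{(1-2\tau)\log_2t}{4t}(1+o(1)),\qquad t\to\infty.
\end{equation}
Moreover, this rate is achieved by codes in which $\wt(\bDelta(I_1,I_2))>2\tau n$ for all distinct coalitions $I_1$, $I_2$ of size at most $t$.
\end{theorem}

Proposition~\ref{pr::connection}, applied to these codes, gives the Euclidean version.

\begin{corollary}\label{cor::euclid}
Fix $\tau$ with $0\le\tau<1/4$ and let $\alpha=\tau/(2t^2(t-1)^2)$. Then
$$
\liminf_{n\to\infty}R_E(n,t,\sqrt{\alpha n})\ge\frac{(1-2\tau)\log_2t}{4t}(1+o(1)),\qquad t\to\infty.
$$
\end{corollary}

Thus the asymptotic ratio of the upper bound~\eqref{eq::upper} to the lower bound drops from $3$ to $2$. For $\tau=0$ the main term of~\eqref{eq::main} is that of the classical random coding bound for the noiseless adder channel~\cite[Section~5.1.2]{dyachkov2014}.

\begin{proof}[Proof of Theorem~\ref{th::main}]
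Put $\theta=1-2\tau>1/2$, and let the entries of an $n\times M$ matrix $H$ be independent uniform bits.

If two distinct coalitions have the same size, deleting their common members only multiplies $\bDelta$ by a nonzero number. So it suffices to consider \emph{reduced} pairs $(I_1,I_2)$: those with sizes $q=\abs{I_1}\le t$ and $r=\abs{I_2}$ such that either $q>r$, or $q=r$ and $I_1\cap I_2=\emptyset$. A row of $H$ is \emph{bad} for such a pair if the corresponding coordinate of $\bDelta(I_1,I_2)$ is zero. The pair is \emph{bad} if it has at least $\theta n$ bad rows, that is, if $\wt(\bDelta(I_1,I_2))\le2\tau n$. We need a matrix with no bad reduced pairs.

\begin{lemma}\label{lem::row}
For a reduced pair with $\abs{I_1}=q$, each row is bad with probability $p\le\min\{1/2,\sqrt{2/q}\}$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem::row}]
A coordinate of $\bDelta(I_1,I_2)$ is a linear form in the bits of one row. Its coefficients equal $1/q$ on $I_1\setminus I_2$ and $1/q-1/r$ on $I_1\cap I_2$. One of these two sets, call it $A$, has $m\ge q/2$ elements, and its common coefficient is nonzero because the pair is reduced. Once the bits outside $A$ are fixed, the form vanishes for at most one value of the number of ones in $A$. Hence
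$$
p\le2^{-m}\binom{m}{\lfloor m/2\rfloor}=\prod_{j=1}^{\lceil m/2\rceil}\frac{2j-1}{2j}.
$$
This product is at most $1/2$, and its square is at most the telescoping product $\prod_{j=1}^{\lceil m/2\rceil}\frac{2j-1}{2j+1}<\frac1m\le\frac2q$.
\end{proof}

Let $X$ be the number of bad rows for a given reduced pair. The rows are independent, so for every $z\ge1$ Markov's inequality gives the usual Chernoff estimate
\begin{equation}\label{eq::tail}
\Pr(X\ge\theta n)\le\frac{\mathbb{E}\,z^X}{z^{\theta n}}=\left(\frac{1+p(z-1)}{z^{\theta}}\right)^n.
\end{equation}
We apply it with two values of $z$. Put $s=\lceil t/(\log_2t)^2\rceil$.

\textit{Pairs with $q\le2s$.} The function $(1+z)/(2z^\theta)$ equals $1$ at $z=1$, where its derivative is $1/2-\theta<0$. So at some $z>1$ it takes a value $c<1$ depending only on $\tau$. Since $p\le1/2$, the pair is bad with probability at most $c^n$.

\textit{Pairs with $q>2s$.} Here $p\le1/\sqrt{s}$. Taking $z=\sqrt{s}$ in~\eqref{eq::tail}, we see that the pair is bad with probability at most $(2s^{-\theta/2})^n$.

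Now set
$$
R=\frac{\theta\log_2s-4}{4t}=\frac{\theta\log_2t}{4t}(1+o(1)),\qquad M=\lfloor2^{Rn}\rfloor.
$$
There are at most $M^k$ coalitions of size at most $k$, since each is the set of entries of a $k$-tuple. Therefore a bad reduced pair exists with probability at most
\begin{equation}\label{eq::union}
M^{4s}c^n+M^{2t}\bigl(2s^{-\theta/2}\bigr)^n\le\bigl(2^{4sR}c\bigr)^n+2^{-n}.
\end{equation}
As $sR=O(1/\log_2t)$, for all sufficiently large $t$ we have $R>0$ and $2^{4sR}c<1$. For each such $t$ the right-hand side of~\eqref{eq::union} tends to $0$ as $n\to\infty$. So the required matrix exists for all large $n$, and its rate tends to $R$.
\end{proof}

\begin{remark}
The counterpart of Lemma~\ref{lem::row} in~\cite{vorobyev2023} has three cases: equal sizes, unequal sizes with $\abs{I_1\setminus I_2}>q^{2/3}$, and unequal sizes with $\abs{I_1\setminus I_2}\le q^{2/3}$. The second is treated there by the conditioning used above, with $A=I_1\setminus I_2$. The third is treated by a divisibility argument combined with Hoeffding's inequality, and the outcome is $p\le q^{-1/3+o(1)}$. Allowing $A=I_1\cap I_2$ removes this case analysis and raises the exponent from $1/3$ to $1/2$, which accounts for the better constant. In addition, the two-term bound~\eqref{eq::union} replaces the entropy calculation and the minimization over $q$.
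\end{remark}

\section{Conclusion}\label{sec::conclusion}

We derived Vorobyev's lower bound, with the constant $1/4$ in place of $1/6$, from the pigeonhole principle, an estimate of the middle binomial coefficient and Markov's inequality. For fixed $\tau<1/4$ and $t\to\infty$, a factor of $2$ still separates~\eqref{eq::main} from~\eqref{eq::upper}. The same factor separates the classical bounds for the noiseless adder channel~\cite{dyachkov2014}, so the case $\tau=0$ is the natural place to try to remove it.

Our codes are random. The argument therefore does not answer the question, raised in~\cite{vorobyev2023}, of finding codes with rate of order $\log_2t/t$ that can be constructed and decoded efficiently.

\end{document}
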